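# Aggregating agents who have opinions about everything

Claude

*Autonomous unpublished manuscript*

**Abstract.** We can aggregate credence functions by taking the coherent one whose average divergence to them is least. Over a partition, squared Euclidean distance then gives linear pooling, and generalized Kullback–Leibler divergence gives geometric pooling. We study what happens when the divergence is summed over a whole finite Boolean algebra. Take any additive Bregman divergence whose generator has positive second derivative on $(0,1)$. Suppose the agents are coherent, disagree little about each single world, and never fall below a fixed fraction of their average credence in a world. We prove that the aggregate is then close to the linear pool on every proposition, however many worlds and agents there are. We also approximate the aggregate of fine-grained incoherent agents, with an error bound. For Kullback–Leibler divergence and coherent agents within a constant factor of uniform, we determine which weightings of propositions by size lead to linear pooling and which to geometric pooling.

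---

Esther and Farid monitor a volcano. Let $A$ be the proposition that it erupts this year. Esther's credence in $A$ is 0.5 and Farid's is 0.98. Both are coherent, and we trust them equally. To combine their opinions, we look for the coherent credence function that is closest to theirs on average. As Pettigrew (2019) explains, the result depends on how we measure closeness. Squared Euclidean distance (SED) gives the linear pool, 0.74. Generalized Kullback–Leibler divergence (GKL) gives the geometric pool, 0.875.

Now someone tosses a coin a few times. Our experts agree that it is fair and has nothing to do with the volcano. They have credences in every Boolean combination of $A$ and the outcomes of the tosses, and we let each of these propositions count once when we measure distance. Here is the aggregate credence in $A$:

| Tosses | 0 | 1 | 2 | 3 | limit |
|---|---|---|---|---|---|
| SED | 0.740 | 0.740 | 0.740 | 0.740 | 0.740 |
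| GKL | 0.875 | 0.866 | 0.825 | 0.765 | 0.740 |

The coin has turned geometric pooling into linear pooling. Is this peculiar to GKL, or to coins? What happens if the experts are incoherent? And could we save geometric pooling by letting some propositions count for less? Pettigrew shows by one example that GKL and geometric pooling come apart beyond partitions. In this paper, we find out what takes the place of geometric pooling.

In section 1 we set up the problem, and in section 2 we solve it for SED. Section 3 contains the main results. Theorem 2 says that every divergence with positive curvature pools almost linearly, provided the agents are coherent, their disagreement about each world is small, and none of them comes close to vetoing a world. Theorem 3 treats incoherent agents whose credences are insensitive to single worlds. Theorem 5 says how GKL moves between the two pooling methods as we reweight the propositions, for coherent agents within a constant factor of uniform. Section 4 discusses the philosophical consequences. Section 5 considers other agendas, and section 6 concludes. The proofs are in the Appendix.

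## 1. Aggregating credences on an algebra

Let $W$ be a set of $N\geq2$ worlds. A proposition is a subset of $W$, and it is *contingent* if it is neither $\emptyset$ nor $W$. A credence function is any $c:2^W\to[0,1]$ with $c(\emptyset)=0$ and $c(W)=1$. It is *coherent* if it is additive. We identify a coherent $p$ with the vector of its credences $p_w=p(w)$ in the worlds. Let $P$ be the set of coherent credence functions, and let $P_E$ consist of those with $p(E)=1$. For $p,q\in P$, write
$$\|p-q\|=\max_{X\subseteq W}|p(X)-q(X)|=\tfrac12\sum_w|p_w-q_w|.$$

A *generator* is a continuous, strictly convex $\varphi:[0,1]\to\mathbb R$ with a continuous second derivative on $(0,1)$. It gives an additive Bregman divergence:
$$d(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y),\qquad \mathfrak D(c,c')=\sum_{X\text{ contingent}}d(c(X),c'(X)).$$
SED comes from $x^2$, and GKL from $x\log x-x$. These divergences correspond to the additive strictly proper scoring rules used to measure accuracy (Predd et al. 2009).

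The agents have credence functions $c_1,\dots,c_n$ and weights $\alpha_k\geq0$ that sum to 1. We assume throughout that $\varphi'(c_k(X))$ is finite for contingent $X$. Their linear pool is $\mathrm{LP}=\bar c=\sum_k\alpha_kc_k$. Their geometric pool GP gives $w$ credence proportional to $\prod_kc_k(w)^{\alpha_k}$. The method we study is Pettigrew's generalization of a proposal by Osherson and Vardi (2006). We allow it to take account of a nonempty piece of evidence $E$.

> **Weighted Coherent Approximation Principle**
> $$\mathrm{WCAP}_{\mathfrak D}(c_1,\dots,c_n\mid E)=\operatorname*{arg\,min}_{p\in P_E}\ \sum_k\alpha_k\mathfrak D(p,c_k).$$

The minimizer is unique, by strict convexity. We omit $E$ when $E=W$. With one agent and no evidence, the principle *fixes* her credences, and we write $\mathrm{Fix}_{\mathfrak D}$. With one coherent agent and some evidence, it *updates* them.

The closest earlier results, besides Pettigrew's, are due to Neyman and Roughgarden (2023). They associate a pooling method with each proper scoring rule and identify it with a divergence minimizer of this kind. Landes and Williamson (2013) study weighted logarithmic scores over all propositions. Hess and Levine (2024) discuss how the result of merging experts depends on which propositions are listed. I know of no earlier result showing that different divergences lead to the same pooling method on large algebras.

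## 2. Fixing incoherent credences on an algebra

Let $X$ be a proposition drawn uniformly at random from $2^W$. For any $h:2^W\to\mathbb R$, put
$$\ell(h)=\mathbb E\,h(X),\qquad \mathrm B_w(h)=\mathbb E\big[h(X\cup\{w\})-h(X\setminus\{w\})\big].$$
Game theorists call $\mathrm B(h)$ the Banzhaf value of $h$. If $c$ is coherent, then $\mathrm B_w(c)=c_w$. If $c$ merely *respects negation*, so that $c(X)+c(\overline X)=1$ for all $X$, then $\ell(c)=\frac12$.

Write $y_+=\max(y,0)$. For $x\in\mathbb R^W$, let $\Pi_E(x)$ be the member of $P_E$ that gives each $w\in E$ credence $(x_w+\lambda)_+$, with $\lambda$ chosen to make these sum to 1. Write $\Pi=\Pi_W$.

**Proposition 1.** $\mathrm{WCAP}_{\mathrm{SED}}(c_1,\dots,c_n\mid E)=\Pi_E\big(\sum_k\alpha_k\mathrm B(c_k)\big)$.

This is essentially Hammer and Holzman's (1992) observation that Banzhaf values give the best least-squares additive approximation to a set function. It will be our benchmark for the other divergences.

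## 3. The main results

### 3.1 Coherent agents

**Theorem 2.** *Suppose $\varphi''>0$ on $(0,1)$. For every $R\geq1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For any finite $W$, any coherent $c_1,\dots,c_n$, and any weights, if*
$$|c_k(w)-\bar c(w)|\leq\delta\quad\text{and}\quad c_k(w)\geq\bar c(w)/R\qquad\text{for all }k,w,$$
*then $\|\mathrm{WCAP}_{\mathfrak D}(c_1,\dots,c_n)-\mathrm{LP}\|\leq\varepsilon$.*

That is, the choice of divergence matters little unless the agents disagree appreciably about some individual world, or one of them nearly vetoes a world. They may disagree a great deal about other propositions, as Esther and Farid do about $A$. The conclusion covers those propositions too. The number $\delta$ depends on neither the number of worlds nor the number of agents.

If we sum GKL over the finest partition alone, the conclusion is false: it keeps giving 0.875 however many coins are tossed. And on the algebra, neither positive curvature nor the condition against vetoes can simply be dropped (see section 7.7).

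The underlying idea is that the agents nearly agree about a randomly chosen proposition, and over a short interval every generator with positive curvature looks quadratic. Similar ideas are familiar from random projections (Diaconis and Freedman 1984) and from values of large games (Dubey, Neyman and Weber 1981). Two difficulties remain. We want a conclusion about every proposition, including the exponentially rare ones on which the agents disagree. And divergences like GKL give unbounded importance to propositions with extreme credences.

### 3.2 Incoherent agents

The *influence* of $w$ on $c$ is $a_w(c)=\max_X|c(X\cup\{w\})-c(X\setminus\{w\})|$.

**Definition.** Let $M\geq2$ and $0<\delta\leq1$. A credence function $c$ is *$(M,\delta)$-fine-grained* if
$$\max_wa_w(c)\leq\delta,\qquad\sum_wa_w(c)\leq M,\qquad \frac1M\leq\ell(c)\leq1-\frac1M.$$

A coherent agent who gives no world more than $\delta$ is $(2,\delta)$-fine-grained. But a fine-grained agent need not be additive, or even monotone. When $\varphi''(\frac12)>0$, put
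$$\tau_k=\frac{\varphi''(\ell(c_k))}{\varphi''(1/2)}.$$

**Theorem 3.** *Suppose $\varphi''(\frac12)>0$ and $M\geq2$. There are constants $C,\beta>0$ and a function $\varepsilon(\delta)$ that tends to 0 with $\delta$, all depending only on $\varphi$ and $M$, such that the following holds. Let the agents be $(M,\delta)$-fine-grained, let $|E|\geq1/(M\delta)$, and let $\Lambda\geq1$ bound $|\varphi'(c_k(X))|$ for all $k$ and contingent $X$. Then*
$$\Big\|\mathrm{WCAP}_{\mathfrak D}(c_1,\dots,c_n\mid E)-\Pi_E\Big(\sum_k\alpha_k\tau_k\mathrm B(c_k)\Big)\Big\|\leq\varepsilon(\delta)+C\sqrt{N\Lambda}\,e^{-\beta/\delta}.$$
*If $\varphi$ is $C^4$ on $(0,1)$, we may take $\varepsilon(\delta)=O(\sqrt\delta)$, and $\varepsilon(\delta)=O(\delta)$ when the agents are coherent.*

The condition on $E$ always holds when $E=W$. Comparing Proposition 1, we see that, up to the error terms, the divergence matters only through one number $\tau_k$ for each agent. That number is 1 if she respects negation.

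For GKL, $\Lambda$ is logarithmic in the smallest credence. So when $\delta$ is of order $1/N$, the last term is negligible unless some credence is doubly exponentially small in $N$.

Any agent becomes fine-grained once she contemplates a fair die with enough faces. Suppose it has $L$ faces. For $X\subseteq W\times\{1,\dots,L\}$, let $X_j=\{w:(w,j)\in X\}$, and extend $c$ by
$$c^L(X)=\frac1L\sum_{j=1}^Lc(X_j).$$
For coherent $c$, this just says that the die is fair and independent of everything else.

**Corollary 4.** *Suppose $\varphi''(\frac12)>0$. Let $c_1,\dots,c_n$ be any credence functions with values in $(0,1)$ on contingent propositions, and let $E\subseteq W$ be nonempty. As $L\to\infty$, the credences that $\mathrm{WCAP}_{\mathfrak D}(c_1^L,\dots,c_n^L\mid E)$ assigns to the original propositions converge to*
$$\Pi_E\Big(\sum_k\alpha_k\tau_k\mathrm B(c_k)\Big).$$
*If the agents respect negation, this limit is $\mathrm{WCAP}_{\mathrm{SED}}(c_1,\dots,c_n\mid E)$.*

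### 3.3 Weighting the propositions

So far, each proposition has counted once. Now let a proposition containing $s$ worlds count with weight $\omega_s\geq0$, for $1\leq s\leq N-1$, where not all these weights are zero. Let $\mathrm{WCAP}^\omega$ be the aggregate given by GKL so weighted. Define
$$\pi(s)=\frac{\omega_s\binom{N-1}{s}}{\sum_t\omega_t\binom{N-1}{t}},\qquad\gamma=\sum_s\frac{\pi(s)}s.$$
Thus $\gamma$ is an average of the reciprocal sizes of the propositions that count.

**Theorem 5.** *Let $N\geq3$.*

*(i) Suppose the agents are coherent and $1/M\leq Nc_k(w)\leq M$ for all $k,w$. Then, with $C$ depending only on $M$,*
$$\|\mathrm{WCAP}^\omega-\mathrm{LP}\|\leq C\gamma,\qquad\|\mathrm{WCAP}^\omega-\mathrm{GP}\|\leq C(1-\gamma).$$

*(ii) There is an absolute constant $\beta>0$ such that, whenever $N$ is a multiple of 6, each of the following holds for some pair of equally weighted agents as in (i), with $M=2$:*
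$$\|\mathrm{WCAP}^\omega-\mathrm{LP}\|\geq\beta\Big(\gamma-\frac1N\Big),\qquad\|\mathrm{WCAP}^\omega-\mathrm{GP}\|\geq\beta(1-\gamma).$$

So fix $M\geq2$ and let $N$ grow through multiples of 6. Over these agents, GKL pools linearly in the limit exactly when $\gamma\to0$. It pools geometrically in the limit exactly when $\pi(1)\to1$, that is, when single worlds carry almost all the weight. Here are some examples:

| What counts | $\gamma$, for large $N$ |
|---|---|
| Single worlds only | $1$ |
| Every proposition with at most $r$ worlds, equally ($r$ fixed) | $\sim1/r$ |
| Every size, with equal total weight | $\sim2\log N/N$ |
| Every proposition, equally | $\sim2/N$ |

The last row, with (ii), shows that the rate $O(\delta)$ in Theorem 3 cannot be improved.

## 4. The philosophical significance of the results

### 4.1 From a divergence to a pooling method

Pettigrew uses his theorems to convert arguments for a divergence into arguments for a pooling method. In particular, an argument for GKL becomes an argument for geometric pooling.

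Our results show how much that step depends on the partition. Someone who cares equally about the accuracy of all her credences will sum over the algebra. Under the conditions of Theorem 2, her argument for GKL then supports approximately linear pooling, and so would an argument for any other divergence with positive curvature. Unlike McConway's (1981) argument for linear pooling, this one does not assume that pooling commutes with coarsening the algebra.

A defender of geometric pooling can reply that the finest partition is special. Theorem 5 tells her how special it must be. Even counting two-world propositions equally with single worlds is too much.

### 4.2 The No Dilemmas argument

Pettigrew also suggests that fixing first, aggregating first, and doing both at once ought to agree. On partitions, he argues, this singles out SED as the partner of linear pooling.

Suppose the agents respect negation, and pass to the limit in Corollary 4. Then $\mathrm{WCAP}_{\mathfrak D}$ and $\mathrm{Fix}_{\mathfrak D}\circ\mathrm{LP}$ both tend to $\Pi(\mathrm B(\bar c))$, while $\mathrm{LP}\circ\mathrm{Fix}_{\mathfrak D}$ tends to $\sum_k\alpha_k\Pi(\mathrm B(c_k))$. These agree whenever no $\Pi(\mathrm B(c_k))$ has to truncate a negative value. They may disagree otherwise. But neither depends on the divergence. So, for these agents and in this limit, the demand for agreement cannot choose among generators with $\varphi''(\frac12)>0$.

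### 4.3 Updating

Leitgeb and Pettigrew (2010) found that quadratic inaccuracy recommends an update rule that shifts credences by a constant where Bayesian rules rescale them. Levinstein (2012) objected to that rule and proposed the logarithmic score instead.

Apply Corollary 4 to a single coherent agent who learns $E$. For every generator with $\varphi''(\frac12)>0$, her limiting credence in $w\in E$ is
$$c_w+\frac{1-c(E)}{|E|}.$$
This is the shifting rule. If she starts with $(0.3,0.1,0.6)$ and rules out the third possibility, she tends to $(0.6,0.4,0)$, whereas conditionalization gives $(0.75,0.25,0)$. So, when updating is done by minimizing divergence over the whole algebra, moving to the logarithmic score does not escape the objection.

## 5. Beyond full algebras

Finally, let $\mathcal F$ be any finite nonempty list of propositions, and sum the divergence over $\mathcal F$ alone. Write $p^*$ for any coherent minimizer, and put
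$$\|h\|_{\mathcal F,r}=\Big(\frac1{|\mathcal F|}\sum_{X\in\mathcal F}|h(X)|^r\Big)^{1/r}.$$

**Theorem 6.** *Let $\varphi$ be $C^4$ on $(0,1)$, with $\varphi''>0$ on a compact interval $I\subset(0,1)$. Suppose the agents are coherent and their credences on $\mathcal F$ lie in $I$. There are $C,\beta>0$, depending only on $\varphi$ and $I$, such that:*

*(i) $\|p^*-\bar c\|_{\mathcal F,2}\leq C\sum_k\alpha_k\|c_k-\bar c\|_{\mathcal F,4}^2$.*

*(ii) Suppose also that $\varphi''''>0$ on $I$, as it is for GKL. For two agents who differ on $\mathcal F$, put $\Delta=c_2-c_1$ and $\rho=\|\Delta\|_{\mathcal F,4}^4/\|\Delta\|_{\mathcal F,2}^2$. Then*
$$\beta\rho^{3/2}\leq\sup_\alpha\frac{\|p^*-\bar c\|_{\mathcal F,2}}{\|\Delta\|_{\mathcal F,2}}\leq C\rho^{1/2}.$$

The number $\rho$ is small when the total disagreement is made up of many small disagreements. By (ii), that is exactly when GKL pools two such agents almost linearly, relative to the size of their disagreement. A typical agenda has this effect even if it is only a constant factor larger than the finest partition.

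**Corollary 7.** *Let $\varphi$ be $C^4$ on $(0,1)$, with $\varphi''(\frac12)>0$. Let the agents be coherent, with $c_k(w)\leq M/N$. There are $C,\beta>0$, depending only on $\varphi$ and $M$, such that the following holds. Draw $m\geq CN$ propositions independently and uniformly to form $\mathcal F$. Then, for any $T\geq1$,*
$$\|p^*-\mathrm{LP}\|\leq CT/\sqrt N$$
*with probability at least $1-T^{-2}-2e^{-N}-2mn\,e^{-\beta N}$.*

## 6. Conclusion

The pairing of GKL with geometric pooling depends on giving the finest partition a privileged role. When all propositions count equally, every additive Bregman divergence with positive curvature pools coherent agents almost linearly, so long as they disagree little about each world and none nearly vetoes a world. For fine-grained incoherent agents, the divergence affects the result only through one multiplier for each agent, up to the error in Theorem 3.

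We have considered only divergence from the aggregate to the agents. Theorem 2 gives no explicit rate, and Theorem 5 covers only GKL and weights that depend on size. The best rate in Theorem 2 remains open.

## 7. Appendix: Proofs

### 7.1 Two useful lemmas

The letters $C$ and $\beta$ denote positive constants, with the dependence stated in the result being proved. They may change from line to line. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual ones on $\mathbb R^W$.

Let $\xi_w=1$ if $w$ lies in the random proposition $X$, and $\xi_w=-1$ otherwise. For $p\in P$, and for $u$ with $\sum_wu_w=0$,
$$p(X)=\tfrac12+\tfrac12\sum_wp_w\xi_w,\qquad \mathbb E\,u(X)^2=\tfrac14\|u\|_2^2,\qquad\mathrm B_w(h)=2\,\mathbb E[h(X)\xi_w].$$
If $Y$ is a uniformly random subset of $W\setminus\{v,w\}$, it follows that
$$\mathrm B_w(h)-\mathrm B_v(h)=\mathbb E\big[h(Y\cup\{w\})-h(Y\cup\{v\})\big].\tag{1}$$

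We use McDiarmid's (1989) inequality: if $h$ has influences $a_w$, then
$$\Pr\big(|h(X)-\ell(h)|\geq t\big)\leq2\exp\Big(-2t^2\Big/\sum_wa_w^2\Big).\tag{2}$$
Integrating gives $\operatorname{Var}h(X)\leq\sum_wa_w^2$. Also, any continuous convex $g$ on $[0,1]$ that is differentiable on $(0,1)$ satisfies
$$|g'(y)|\leq C/\min(y,1-y),\tag{3}$$
by comparison with the chords to the endpoints.

For a generator $f$ and $b\in\mathbb R^W$, put
$$J_{f,b}(p)=\mathbb E f(p(X))-\tfrac14\langle b,p\rangle.$$
For any $f$ that is $C^2$ on all of $[0,1]$, put
$$\kappa_w(p)=\mathbb E f''\big(p(X\setminus\{w\})+Tp_w\big),$$
where $T$ is uniform on $[0,1]$ and independent of $X$. The argument of $f''$ has mean $\frac12$ and variance at most $\frac14\|p\|_2^2$. By the fundamental theorem of calculus,
$$\mathrm B_w(f'\circ p)=p_w\kappa_w(p).\tag{4}$$

Changing $h(\emptyset)$ or $h(W)$ shifts all the $\mathrm B_w(h)$ equally. So, in expressions like $\mathrm B(\varphi'\circ c)$ below, we may use any finite values at those two propositions.

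**Lemma 8.**

*(i) WCAP minimizes $J_{\varphi,b}$ over $P_E$, where $b=\sum_k\alpha_k\mathrm B(\varphi'\circ c_k)$.*

*(ii) Let $p^*$ minimize $J_{f,b}$ over $P_E$, where either $E=W$ or $f'$ is bounded. Then $f'(p^*(X))$ is finite for contingent $X$. Moreover, for some $\lambda$ and all $w\in E$,*
$$\mathrm B_w(f'\circ p^*)\geq b_w+\lambda,\quad\text{with equality if }p_w^*>0.$$

*(iii) If also $f$ is $C^2$ on $[0,1]$ with $f''\geq a>0$, then $p^*_w\kappa_w(p^*)=(b_w+\lambda)_+$ on $E$, and*
$$J_{f,b}(q)-J_{f,b}(p^*)\geq\tfrac a8\|q-p^*\|_2^2\qquad(q\in P_E).$$

*Proof.* (i) Expanding the divergence shows that $2^{-N}\sum_k\alpha_k\mathfrak D(p,c_k)$ and $J_{\varphi,b}(p)$ differ by a constant.

(ii) Suppose $E=W$, and move from $p^*$ towards the uniform credence function. Each contingent proposition contributes to the directional derivative either a finite amount or $-\infty$. It contributes $-\infty$ whenever $f'(p^*(X))$ is infinite, and minimality rules this out. In either case, then, the gradient along $P_E$ is $\frac14(\mathrm B(f'\circ p^*)-b)$. The displayed conditions say that transferring credence between two worlds cannot lower the objective.

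(iii) The first claim follows from (ii) and (4). For the second, the derivative at $p^*$ towards $q$ is nonnegative, and the second derivative along that segment is at least $\frac a4\|q-p^*\|_2^2$. $\square$

Taking $f(x)=x^2$ in (iii) proves Proposition 1.

**Lemma 9.** *For $p\in P_E$, $x\in\mathbb R^W$ and any $\lambda$,*
$$\|p-\Pi_E(x)\|\leq\sum_{w\in E}|p_w-(x_w+\lambda)_+|.$$

*Proof.* The numbers $(x_w+\lambda)_+-\Pi_E(x)_w$, for $w\in E$, all have the same sign. So their absolute values sum to $|\sum_{w\in E}(x_w+\lambda)_+-1|$, which is at most the right-hand side. Apply the triangle inequality in $\ell_1$ and divide by 2. $\square$

### 7.2 Proof of Theorem 2

Let $p^*$ be the aggregate, and put $u=p^*-\bar c$. Below, $o(1)$ means a quantity that tends to zero with $\delta$, uniformly in $W$, the agents and their weights.

*Step 1: $\|u\|_2=o(1)$.* We have $\|c_k-\bar c\|_2^2\leq2\delta$. Each pair $(\bar c(X),c_k(X))$ lies in the compact set
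$$Q=\{(x,y)\in[0,1]^2:\ y\geq x/R,\ \ 1-y\geq(1-x)/R\}.$$
The function $d$, taken to be zero on the diagonal, is continuous on $Q$. Only $(0,0)$ and $(1,1)$ need checking. Near the first, $|x-y|\leq Ry$, and $y\varphi'(y)\to0$ because
$$\varphi(y)-\varphi(0)\leq y\varphi'(y)\leq\varphi(2y)-\varphi(y).$$
The second corner is symmetric. Chebyshev's inequality therefore gives $\mathbb E\,d(\bar c(X),c_k(X))=o(1)$ for all $k$.

By minimality, $\mathbb E\,d(p^*(X),c_k(X))=o(1)$ for some $k$. Now
$$d(x,y)\geq\varphi(x)+\varphi(y)-2\varphi\Big(\frac{x+y}2\Big),$$
and the right-hand side is bounded away from zero when $|x-y|$ is. Hence $\mathbb E(p^*(X)-c_k(X))^2=o(1)$, which proves the step.

*Step 2: controlling extreme credences.* We may assume $\varepsilon\leq1$. Put
$$\eta=\frac\varepsilon3,\qquad I=\Big[\frac\eta{8R},\,1-\frac\eta{8R}\Big],\qquad a=\tfrac12\min_I\varphi''.$$
Choose a continuous $\chi:[0,1]\to[0,1]$ that equals 1 on $I$ and vanishes near 0 and 1. Write $\varphi=f+g$, where $f''=\chi\varphi''$ and $f=\varphi$ on $I$. Then $f$ is $C^2$ on $[0,1]$, while $g$ is continuous, convex, and zero on $I$. Define $\kappa_w$ using this $f$.

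**Claim.** There is a function $\theta(x)$, tending to 0 with $x$ and depending only on $\varphi,R,\eta$, such that the following holds for all sufficiently small $x>0$. Suppose that $p,q\in P$, that $p\geq q/R$, and that $\varphi'\circ p$ is finite on contingent propositions. Suppose also that $q_v=x$ for some world $v$, and that $q(\{w:q_w\leq x\})\geq\eta$. Then $\kappa_w(p)\geq a$ for all $w$, and there is a number $\mu(p)$ such that
$$\mathrm B_w(\varphi'\circ p)\leq\mu(p)+\big(\kappa_w(p)+\theta(x)\big)p_w\quad\text{for all }w,\tag{5}$$
$$\mathrm B_w(\varphi'\circ p)\geq\mu(p)+\big(\kappa_w(p)-\theta(x)\big)p_w\quad\text{if }q_w\geq x.\tag{6}$$

To prove this, fix $w$ and let $S=\{z:q_z\leq x\}\setminus\{v,w\}$. For $x\leq\eta/4$ we have $q(S)\geq\eta/2$. Also, $\sum_{z\in S}q_z^2\leq xq(S)$. So (2) shows that, except with probability at most $2e^{-\eta/(16x)}$, both $q(S\cap X)$ and $q(S\setminus X)$ are at least $\eta/8$. In that event, every proposition that agrees with $X$ on $S$ has its $p$-credence in $I$. For small $x$, this gives $\kappa_w(p)\geq a$.

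Put $\mu(p)=\mathrm B_v(g'\circ p)$. By (4), it remains to bound $r_w=\mathrm B_w(g'\circ p)-\mu(p)$. We have $r_v=0$, and otherwise (1) gives
$$r_w=\mathbb E\big[g'(p(Y)+p_w)-g'(p(Y)+p_v)\big].$$

If $p_w<x/R$, then $p_w\leq p_v$, so $r_w\leq0$ by convexity. This proves (5). In this case $q_w<x$, so (6) makes no claim.

If $p_w\geq x/R$, both arguments of $g'$ lie in $[x/R,1-x/R]$. Outside the exceptional event, both lie in $I$, where $g'=0$. So, by (3),
$$|r_w|\leq Cx^{-1}e^{-\eta/(16x)}\leq CRx^{-2}e^{-\eta/(16x)}\,p_w.$$
Taking $\theta(x)$ to be the coefficient of $p_w$ proves the Claim.

*Step 3: from worlds to all propositions.* Choose $x_*>0$ so that the Claim applies, with $\theta(x)\leq a\eta/4$, whenever $x\leq2x_*$.

The arguments of $f''$ in $\kappa_w(p)$ and $\kappa_w(\bar c)$ differ by a random variable with second moment at most $\frac14\|p-\bar c\|_2^2$. Since $f''$ is uniformly continuous, Step 1 lets us choose $\delta$ so small that
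$$\|u\|_\infty\leq\eta x_*,\qquad|\kappa_w(p)-\kappa_w(\bar c)|\leq a\eta/4\quad\text{for all }w\text{ and }p\in\{p^*,c_1,\dots,c_n\}.$$

Recall that $\|u\|=\sum_w(u_w)_+=\sum_w(-u_w)_+$. Let $H=\{w:\bar c_w>x_*\}$. Since $|H|\leq1/x_*$, we have $\sum_{w\in H}|u_w|\leq\eta$. If $\bar c(W\setminus H)\leq2\eta$, then $\sum_w(-u_w)_+\leq3\eta$ and we are done.

Otherwise, each $q\in\{\bar c,p^*\}$ gives total credence at least $\eta$ to worlds with $q_w\leq2x_*$. Let $x(q)$ be the least $x$ with $q(\{w:q_w\leq x\})\geq\eta$. This is the credence of some world, and $0<x(q)\leq2x_*$. Call $w$ *light for $q$* if $q_w<x(q)$. The light worlds have total $q$-credence less than $\eta$.

Apply the Claim to the pairs $(p^*,p^*)$, $(\bar c,\bar c)$ and $(c_k,\bar c)$. Take $\lambda$ from Lemma 8(ii), and put $\lambda'=\lambda-\mu(p^*)+\sum_k\alpha_k\mu(c_k)$.

If $w$ is not light for $p^*$, then $p_w^*>0$, so equality holds in that lemma. Using (6) for $p^*$ and (5) for the agents gives
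$$\kappa_w(\bar c)\,u_w\leq\lambda'+\tfrac{a\eta}2(p^*_w+\bar c_w).\tag{7}$$
If $w$ is not light for $\bar c$, using (5) for $p^*$ and (6) for the agents gives
$$\kappa_w(\bar c)\,u_w\geq\lambda'-\tfrac{a\eta}2(p^*_w+\bar c_w).\tag{8}$$

Suppose $\lambda'\leq0$. By (7), and since $\kappa_w(\bar c)\geq a$, the worlds that are not light for $p^*$ contribute at most $\eta$ to $\sum_w(u_w)_+$. The light ones contribute at most $\eta$ too. If instead $\lambda'>0$, then (8) gives $\sum_w(-u_w)_+\leq2\eta$ in the same way. In both cases $\|u\|\leq\varepsilon$. $\square$

### 7.3 Proof of Theorem 3 and Corollary 4

We use an elementary fact. Let $F$ be bounded and uniformly continuous, and let $Z$ satisfy $\mathbb E(Z-y)^2\leq C\delta$. By Chebyshev's inequality,
$$\mathbb E|F(Z)-F(y)|\leq\varepsilon(\delta),\tag{9}$$
uniformly in $y$, where $\varepsilon(\delta)\to0$. If $F'$ and $F''$ are bounded, the bound is $O(\sqrt\delta)$. If in addition $\mathbb EZ=y$, Taylor's theorem gives $|\mathbb EF(Z)-F(y)|=O(\delta)$. We let $\varepsilon(\delta)$ change from line to line.

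Put $\kappa=\varphi''(\frac12)$. By cutting off $\varphi''$, choose two functions that are $C^2$ on $[0,1]$:

- $\hat\varphi$ agrees with $\varphi$ on $[\frac1{2M},1-\frac1{2M}]$;
- $f$ agrees with $\varphi$ near $\frac12$, and $\kappa/2\leq f''\leq2\kappa$.

If $\varphi$ is $C^4$ on $(0,1)$, choose both to be $C^4$ on $[0,1]$. Let
$$b=\sum_k\alpha_k\mathrm B(\varphi'\circ c_k),\qquad\hat b=\sum_k\alpha_k\mathrm B(\hat\varphi'\circ c_k),\qquad x=\sum_k\alpha_k\tau_k\mathrm B(c_k).$$

*Step 1: the agents.* For each agent $c$, we have $\sum_wa_w(c)^2\leq M\delta$. So (2) gives
$$\|b-\hat b\|_\infty\leq C\Lambda e^{-\beta/\delta}.\tag{10}$$
Put $D_w=c(X\cup\{w\})-c(X\setminus\{w\})$ and $Z=c(X\setminus\{w\})+TD_w$. Then
$$\mathrm B_w(\hat\varphi'\circ c)=\mathbb E[D_w\hat\varphi''(Z)],\qquad|D_w|\leq a_w(c),\qquad\mathbb E(Z-\ell(c))^2\leq C\delta.$$
By (9), this Banzhaf value is within $a_w(c)\varepsilon(\delta)$ of $\varphi''(\ell(c))\mathrm B_w(c)$. Hence
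$$\|\hat b\|_\infty\leq C\delta,\qquad\|\hat b-\kappa x\|_1\leq\varepsilon(\delta).\tag{11}$$
For coherent $c$, $D_w$ is constant and $\mathbb EZ=\frac12$. So the error is then $O(\delta)$ in the $C^4$ case.

*Step 2: a modified problem.* Let $q$ minimize $J_{f,\hat b}$ over $P_E$. By Lemma 8(iii),
$$q_w\kappa_w(q)=(\hat b_w+\lambda)_+\qquad(w\in E).$$
Some $w\in E$ has $q_w\leq1/|E|\leq M\delta$. Therefore $\lambda\leq C\delta$, and so $\|q\|_\infty\leq C\delta$. Now (9) gives $|\kappa_w(q)-\kappa|\leq\varepsilon(\delta)$, and this is $O(\delta)$ in the $C^4$ case. With (11), we obtain
$$\sum_{w\in E}|q_w-(x_w+\lambda/\kappa)_+|\leq\varepsilon(\delta).$$
By Lemma 9, $\|q-\Pi_E(x)\|\leq\varepsilon(\delta)$.

*Step 3: the original problem.* Let $p^*$ be the aggregate, and put $r=(1-\delta)q+\delta p^*$. By convexity, $J_{\varphi,b}(r)\leq J_{\varphi,b}(q)$.

Both $q$ and $r$ give each world at most $C\delta$. The function $\varphi-f$ is bounded and vanishes near $\frac12$. So, by (2) and (10), the objectives $J_{\varphi,b}$ and $J_{f,\hat b}$ differ by at most $C\Lambda e^{-\beta/\delta}$ at both $q$ and $r$. Lemma 8(iii) now gives
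$$\frac\kappa{16}\delta^2\|p^*-q\|_2^2\leq J_{f,\hat b}(r)-J_{f,\hat b}(q)\leq C\Lambda e^{-\beta/\delta}.$$
Use $\|\cdot\|_1\leq\sqrt N\|\cdot\|_2$, and reduce $\beta$ to absorb the power of $\delta$. This proves Theorem 3.

For Corollary 4, the slices $X_j$ of a random proposition are independent and uniform. So $\ell(c^L)=\ell(c)$ and $\mathrm B_{(w,j)}(c^L)=\mathrm B_w(c)/L$. Each influence is at most $1/L$, so the extended agents are $(M,1/L)$-fine-grained for a fixed $M$. The extended evidence contains at least $L$ worlds.

Their contingent credences are at least a constant multiple of $1/L$ from 0 and 1. So $\Lambda=O(L)$ by (3), and the error in Theorem 3 tends to zero. Finally, splitting each coordinate into $L$ equal parts commutes with $\Pi_E$. $\square$

### 7.4 Proof of Theorem 5

Rescale the weights so that $\omega_s\binom{N-2}{s-1}=s\pi(s)$. Then $\omega_s\binom Ns=\pi(s)N(N-1)/(N-s)$. Up to a constant, the objective is
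$$J(p)=\Phi(p)-\Big\langle\sum_k\alpha_k\nabla\Phi(c_k),p\Big\rangle,\qquad\Phi(p)=\sum_{X\text{ contingent}}\omega_{|X|}\,p(X)\log p(X).$$
Let $X_s$ be a uniformly random proposition with $s$ worlds.

*Curvature.* Let $\sum_wu_w=0$ and $j=\min(s,N-s)$. Generate $X_s$ by drawing $j$ disjoint random pairs and choosing one world at random from each. If $s>N/2$, add all the unpaired worlds. Given the pairs $(v_i,w_i)$, the variable $u(X_s)$ is a constant plus $\frac12\sum_i\pm(u_{v_i}-u_{w_i})$, with independent fair signs.

Adding a constant to a symmetric variable cannot lower its mean absolute value. Khintchine's inequality gives $\mathbb E|\sum_{i\leq j}\pm y_i|\geq\|y\|_2/\sqrt3\geq\|y\|_1/\sqrt{3j}$. Conditioning on $v_i$ gives $\mathbb E|u_{v_i}-u_{w_i}|\geq\|u\|_1/(N-1)$. Together,
$$(\mathbb E|u(X_s)|)^2\geq\frac{j\,\|u\|_1^2}{12(N-1)^2}.$$
At any positive $r\in P$ we have $\mathbb E\,r(X_s)=s/N$. By Cauchy–Schwarz, and since $s(N-s)\leq j(N-1)$, the second derivative of $J$ at $r$ in direction $u$ satisfies
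$$\sum_s\pi(s)\frac{N(N-1)}{N-s}\,\mathbb E\frac{u(X_s)^2}{r(X_s)}\geq\frac1{12}\|u\|_1^2.$$

The bound on $\mathbb E|u(X_s)|$ also shows that the propositions of any one size determine $p$. So $J$ is strictly convex, and has a unique minimizer $p^*$. For positive $q\in P$, the function $J$ is nonincreasing along the segment from $q$ to $p^*$. Integrating the curvature bound gives $\frac1{12}\|p^*-q\|_1^2\leq-\langle\nabla J(q),p^*-q\rangle$. Hence
$$\|p^*-q\|\leq3\max_{v\neq w}\Big|G_{vw}(q)-\sum_k\alpha_kG_{vw}(c_k)\Big|,\tag{12}$$
where
$$G_{vw}(p)=\partial_v\Phi(p)-\partial_w\Phi(p)=\sum_s\pi(s)\,s\,\mathbb E\log\frac{p(Y_s)+p_v}{p(Y_s)+p_w}.$$
Here $Y_s$ is a uniformly random subset of $W\setminus\{v,w\}$ with $s-1$ members.

*Proof of (i).* Suppose $1/M\leq Np_z\leq M$ for all $z$. The coefficient of $\pi(s)$ in $G_{vw}(p)$ is
$$N(p_v-p_w)\,\mathbb E\frac sV,\qquad V=N\big(p(Y_s)+p_w+T(p_v-p_w)\big).$$
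We have $V\geq s/M$ and $|\mathbb EV-s|\leq3M$. Sampling without replacement has variance no greater than sampling with replacement, so $\operatorname{Var}V\leq sM^2$. The identity
$$\frac sV=1-\frac{V-s}s+\frac{(V-s)^2}{sV}$$
then gives $|\mathbb E(s/V)-1|\leq C/s$. So $G_{vw}(p)=N(p_v-p_w)+O(\gamma)$. Taking $q=\mathrm{LP}$ in (12) proves the first bound.

Now take $q=\mathrm{GP}$, which satisfies $M^{-2}\leq Nq_w\leq M^2$. The terms with $s=1$ in (12) cancel exactly. The other coefficients are bounded, by the estimate just proved. So the distance is at most $C(1-\pi(1))$. The second bound follows because
$$1-\gamma\leq1-\pi(1)\leq2(1-\gamma).$$

*Proof of (ii).* Take $A\subset W$ with $|A|=\theta N$, and put
$$p_t(w)=\frac{1+t(\mathbf 1_A(w)-\theta)}N,\qquad Z_s=|X_s\cap A|-\theta s.$$
Then $p_t(A)=\theta+t\theta(1-\theta)$. The hypergeometric moments are
$$\mathbb EZ_s=0,\qquad\mathbb EZ_s^2=\theta(1-\theta)\frac{s(N-s)}{N-1},\qquad\frac{\mathbb EZ_s^3}{\mathbb EZ_s^2}=(1-2\theta)\frac{N-2s}{N-2}.$$
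Let $g(t)=\frac1{\theta(1-\theta)}\frac d{dt}\Phi(p_t)$. Differentiating gives
$$g(0)=0,\qquad g'(t)=\mathbb E\frac1{1+tU},$$
where the distribution of $U$ is defined by
$$\mathbb EF(U)=\sum_s\pi(s)\frac{\mathbb E[Z_s^2F(Z_s/s)]}{\mathbb EZ_s^2}.$$
Note that $|U|\leq\max(\theta,1-\theta)$. By symmetry and uniqueness, the equally weighted aggregate of $p_{t_1}$ and $p_{t_2}$ is $p_{t^*}$, where $2g(t^*)=g(t_1)+g(t_2)$.

For the first bound, take $\theta=\frac12$, $t_1=0$ and $t_2=1$. Then $U$ is symmetric, so
$$g(t)=\sum_{i\geq0}\frac{\mathbb EU^{2i}}{2i+1}t^{2i+1},\qquad\tfrac12g(1)-g(\tfrac12)\geq\tfrac18\mathbb EU^2.$$
Since $\mathbb EZ_s^4\geq(\mathbb EZ_s^2)^2$, we have $\mathbb EU^2\geq\frac14(\gamma-1/N)$. Also $g'\leq\frac43$ on $[0,1]$. Hence $t^*-\frac12\geq\beta(\gamma-1/N)$, while $\mathrm{LP}=p_{1/2}$.

For the second, take $\theta=\frac13$ and $t_1=-t_2=\sigma$, where $\sigma>0$ is small. We may assume $\pi(1)<1$. Write $g=\pi(1)g_1+(1-\pi(1))g_2$, separating $s=1$ from $s\geq2$. The corresponding means of $U$ are $\mu_1=\frac13$ and $\mu_2\leq\frac16$. With absolute constants in the errors,
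$$g_i(t)=t+O(t^2),\qquad\tfrac12\big(g_i(\sigma)+g_i(-\sigma)\big)=-\tfrac12\mu_i\sigma^2+O(\sigma^4).$$
Geometric pooling is the aggregate for $s=1$ alone. So $\mathrm{GP}=p_{t_0}$, where $2g_1(t_0)=g_1(\sigma)+g_1(-\sigma)$ and $t_0=-\sigma^2/6+O(\sigma^4)$. It follows that
$$g(t^*)-g(t_0)\geq(1-\pi(1))\Big(\frac{\sigma^2}{12}-C\sigma^4\Big).$$
Fix a sufficiently small absolute $\sigma$. Then the agents satisfy (i) with $M=2$, and $g'\leq2$ on $[-\sigma,\sigma]$. So $t^*-t_0\geq\beta(1-\gamma)$. $\square$

### 7.5 Proof of Theorem 6

In this proof, norms and inner products are averages over $\mathcal F$, and so is the objective $J$. Put $e=\sum_k\alpha_k\varphi'\circ c_k-\varphi'\circ\bar c$. Taylor's theorem gives $\|e\|_2\leq C\sum_k\alpha_k\|c_k-\bar c\|_4^2$. Expanding the divergence gives
$$J(p)-J(\bar c)=\frac1{|\mathcal F|}\sum_{X\in\mathcal F}d(p(X),\bar c(X))-\langle e,p-\bar c\rangle.\tag{13}$$

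(i) The function $\varphi''$ is bounded below by a positive constant on a neighbourhood of $I$. Also, $d(x,y)$ increases as $x$ moves away from $y$. Thus $d(x,y)\geq\beta(x-y)^2$ for all $x\in[0,1]$ and $y\in I$. Since (13) is nonpositive at $p^*$, Cauchy–Schwarz gives $\|p^*-\bar c\|_2\leq C\|e\|_2$.

(ii) The upper bound follows from (i). For the lower bound, put $q_t=c_1+t\Delta$ and $F(t)=\langle\varphi'\circ q_t,\Delta\rangle$. Then $F'''\geq\beta\|\Delta\|_4^4$ on $[0,1]$. With weights $(1-t,t)$, we have $\bar c=q_t$ and
$$\langle e,\Delta\rangle=(1-t)F(0)+tF(1)-F(t).$$
Take the third difference of this expression at $0,\frac13,\frac23,1$. It shows that $|\langle e,\Delta\rangle|\geq\beta\rho\|\Delta\|_2^2$ for some $t\in\{\frac13,\frac23\}$. Fix that $t$.

For $|h|\leq\frac13$, (13) gives
$$J(q_{t+h})-J(q_t)\leq Ch^2\|\Delta\|_2^2-h\langle e,\Delta\rangle.$$
Since $\rho\leq1$, we may take $h$ to be a small constant multiple of $\rho$, with the sign of $\langle e,\Delta\rangle$. Using minimality and then (13),
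$$\beta\rho^2\|\Delta\|_2^2\leq J(q_t)-J(p^*)\leq\|e\|_2\|p^*-q_t\|_2\leq C\rho^{1/2}\|\Delta\|_2\|p^*-q_t\|_2.$$
This is the required bound. $\square$

### 7.6 Proof of Corollary 7

Choose a compact interval $I$ around $\frac12$ on which $\varphi''>0$. By (2), all the agents' credences on $\mathcal F$ lie in $I$, except with probability at most $2mn\,e^{-\beta N}$.

Next, $\mathbb E(c_k(X)-\bar c(X))^4\leq\frac3{16}\|c_k-\bar c\|_2^4\leq CN^{-2}$. By Jensen's and Markov's inequalities, the right-hand side of Theorem 6(i) is at most $CT/N$, except with probability at most $T^{-2}$.

Finally, an $m\times N$ matrix of independent fair signs has least singular value at least $\sqrt m-C_0(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$, where $C_0$ is absolute (Vershynin 2018, Theorem 4.6.1). Take $t=\sqrt N$ and $m\geq16C_0^2N$. On this event, $\|u\|_2\leq4\|u\|_{\mathcal F,2}$ whenever $\sum_wu_w=0$. Apply this to $u=p^*-\bar c$, and use $\|u\|_1\leq\sqrt N\|u\|_2$. $\square$

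### 7.7 The examples

Split $N=2L$ worlds into equal halves $A$ and $\overline A$. Let $q_t$ give credence $(1+t)/N$ to each world in $A$, and $(1-t)/N$ to the others. As in section 7.4, agents $q_{t_k}$ have aggregate $q_{t^*}$, where $g(t^*)=\sum_k\alpha_kg(t_k)$ and $g$ is any positive multiple of $\frac d{dt}\mathbb E\varphi(q_t(X))$.

*Esther and Farid.* For GKL we may take
$$g(t)=\sum_{0\leq j<i\leq L}\binom Li\binom Lj(i-j)\operatorname{artanh}\Big(t\,\frac{i-j}{i+j}\Big).$$
The opening table uses $t_1=0$, $t_2=0.96$ and $L=1,2,4,8$.

*Vanishing curvature.* For $\varphi(x)=(x-\frac12)^4$,
$$16N^2\,\mathbb E\varphi(q_t(X))=3(1+t^2)^2-\frac2N(1+6t^2+t^4).$$
So, as $N\to\infty$, the aggregate averages $t+t^3$ in place of $t$. For equally weighted agents $q_0$ and $q_{1/2}$, it stays a positive distance from the linear pool.

*Vetoes.* Use GKL with equally weighted agents $q_0$ and $q_t$, and let $t\to1$ with $N$ fixed. The objective stays bounded at $q_1$. But the term for $\overline A$ tends to infinity unless the aggregate credence in $\overline A$ tends to 0. The linear pool gives $\overline A$ credence tending to $\frac14$, although the agents differ by at most $1/N$ on each world.
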